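\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\Csp}{\mathbb{C}}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
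\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\uG}{u_{\rm G}}
\newcommand{\uP}{u_{\rm P}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Measure-Transformed MUSIC for Arbitrary Spherical Noise with Optimal Outlier Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when the noise subspace of a sensor array can be read from the smallest eigenvalues of a measure-transformed (MT) covariance. Todros and Hero stated that the Gaussian MT-function has this property under any spherical noise. Their proof covers compound Gaussian noise, and we show that the general statement fails. For an array of $p$ sensors we prove that:
(1) a positive, continuous MT-function satisfying the usual robustness bounds has the property for all arrays, sources and spherical noises if and only if it equals $\phi(\|\bx\|^{2})^{-p}$ with $\phi$ concave;
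(2) the extreme choice $(\tau^{2}+\|\bx\|^{2})^{-p}$ yields an explicit MT-covariance and an influence function of order $\|\by\|^{2-2p}$, and no radial MT-function with the property has faster decay, even if only symmetric sources are allowed; and
(3) the Gaussian MT-function has the property at all scales if and only if the noise has a log-convex density generator.
The new MT-function gives strongly consistent estimates of the noise subspace and of the number of signals under every spherical noise, with a scale that may be selected from the data.
\end{abstract}

\section{Introduction}
Multiple signal classification (MUSIC) \cite{Schmidt} estimates directions of arrival (DOAs) by searching for steering vectors that are orthogonal to the noise subspace. It identifies this subspace with the eigenspace of the smallest eigenvalue of the covariance. A robust substitute for the covariance must therefore do two things. It must keep the noise subspace as an eigenspace, and it must keep all the signal eigenvalues above the noise eigenvalue.

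In \cite{Visuri}, Visuri, Oja and Koivunen obtained convergent estimates of the noise subspace under spherical noise from the sign and rank covariances. These estimators have bounded influence functions \cite{Hampel}. However, the influence of an outlier does not vanish as the outlier moves to infinity.

In \cite{GSSCM}, the sign covariance was generalized to other radial weights, including weights that discard remote points, and in \cite{WPCA} subspace recovery was studied for winsorized data. The consistency results of these works concern elliptically distributed observations, as does the standard theory of M-estimators of scatter \cite{Ollila}. A communication signal plus spherical noise is in general not elliptical. Signal-plus-noise models were treated by robust methods in \cite{Couillet}, \cite{Terreaux}, in the regime where the number of sensors grows with the number of snapshots.

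The work closest to ours is that of Todros and Hero \cite{TH}, who introduced measure-transformed (MT) MUSIC and later applied the same transform to quasi-likelihood estimation \cite{QMLE}. They reweight the distribution of the data by an MT-function and compute the covariance under the new distribution. With a Gaussian MT-function the influence of large outliers tends to zero. Their main result \cite[Theorem 1]{TH} states that, under any spherical noise, the Gaussian MT-covariance equals $\bA\bGam\bA^{H}+\sigma^{2}\bI$, where $\bA$ is the steering matrix and $\bGam$ is positive definite. The proof writes the noise as $\nu\bzeta$, with $\bzeta$ Gaussian, and treats it as Gaussian given $\nu$. This is valid for compound Gaussian noise, where $\nu$ and $\bzeta$ can be taken independent, and all the simulations in \cite{TH} are of that kind. In the representation of a general spherical noise, however, $\nu$ depends on $\|\bzeta\|$. We show that $\bGam$ can then be negative definite. To our knowledge, no outlier-rejecting MT-function has been proved to work for all spherical noises.

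In this paper, we construct such MT-functions and describe all of them. They are the functions $\phi(\|\bx\|^{2})^{-p}$ with $\phi$ positive and concave, where $p$ is the number of sensors. The extreme member $(\tau^{2}+\|\bx\|^{2})^{-p}$, which we call the Poisson MT-function, admits an explicit formula of the same kind as \cite[Theorem 1]{TH}, now valid for every spherical noise.

We then show that its rate of outlier rejection is the best possible. This follows from a second characterization, for symmetric sources such as BPSK and QAM. Every radial MT-function with faster decay puts all the signal eigenvalues below the noise eigenvalue for some symmetric source and some spherical noise.

We also find the exact class of noises for which the conclusion of \cite[Theorem 1]{TH} holds. It consists of the noises with a log-convex density generator, and it is strictly larger than the compound Gaussian class. Finally, we prove strong consistency of the subspace and model order estimates based on the Poisson MT-function. Here the scale may depend on the data, whereas the consistency theorem in \cite{TH} concerns a fixed MT-function.

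Two classical tools are used. The first is the Poisson kernel of the ball \cite{Axler}, known in directional statistics as the exit distribution \cite{KatoJones}, whose low-order moments are well known (see, e.g., \cite{Legramanti}). The second is comparison with a chord through the sign changes of a quadratic, a device from the theory of moment inequalities \cite{KPB}, \cite{KarlinStudden}.

Section \ref{SecModel} fixes the model and reviews the MT-covariance. Section \ref{SecMain} contains the two characterizations of MT-functions and introduces the Poisson MT-function. The Gaussian MT-function is treated in Section \ref{SecGauss}, and estimation in Section \ref{SecEst}. Section \ref{SecEx} gives analytical examples, and Section \ref{SecConc} concludes. All proofs are collected in the Appendix.

\section{Measure-transformed MUSIC}
\label{SecModel}
In this section, we recall the setting of \cite{TH} and name the property of the MT-covariance on which MUSIC relies. The Euclidean norm is denoted by $\|\cdot\|$, and $\succ$, $\succeq$ denote the usual order on Hermitian matrices.

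\subsection{Array model}
The output of $p$ sensors that receive $q$ signals, $1\leq q<p$, is
\begin{equation}
\label{Model}
\bX=\bA\bS+\bW,\qquad \bW=\rho\bU.
\end{equation}
The steering matrix $\bA=[\ba(\theta_{1}),\ldots,\ba(\theta_{q})]\in\Csp^{p\times q}$ has full column rank. A \emph{source} is a random vector $\bS\in\Csp^{q}$ with zero mean and non-singular covariance. It is \emph{symmetric} if $\bS$ and $-\bS$ have the same distribution. A \emph{spherical noise} is a vector $\bW=\rho\bU$, where $\bU$ is uniform on the unit sphere of $\Csp^{p}$ and $\rho$ is an arbitrary strictly positive random variable. The variables $\bS$, $\rho$ and $\bU$ are independent. When $\bW$ has density $f_{W}(\|\bx\|^{2})$, we call $f_{W}$ its \emph{density generator}.

\subsection{The measure-transformed covariance}
Let $\cU$ be the class of continuous functions $u:\Csp^{p}\to[0,\infty)$, not identically zero, for which $(1+\|\bx\|^{2})u(\bx)$ is bounded. This bound is the robustness condition of \cite[Proposition 3]{TH}. We call $u$ \emph{radial} if $u(\bx)=w(\|\bx\|^{2})$ for some function $w$.

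If $u\in\cU$ and $\E[u(\bX)]>0$, the MT-function $u$ generates the probability measure $Q^{(u)}$ with density $u/\E[u(\bX)]$ relative to the distribution of $\bX$. The mean and covariance under $Q^{(u)}$ are
\begin{equation}
\label{MTCov}
\bmu^{(u)}\triangleq\frac{\E[\bX u(\bX)]}{\E[u(\bX)]},\qquad
\bSig^{(u)}\triangleq\frac{\E[\bX\bX^{H}u(\bX)]}{\E[u(\bX)]}-\bmu^{(u)}\bmu^{(u)H}.
\end{equation}
The empirical MT-covariance $\hat{\bSig}^{(u)}$ is obtained by replacing the expectations with averages over the snapshots $\bX(1),\ldots,\bX(N)$. Its influence function is \cite[Section II-D]{TH}
\begin{equation}
\label{IF}
{\rm IF}_{u}(\by)=\frac{u(\by)\left[(\by-\bmu^{(u)})(\by-\bmu^{(u)})^{H}-\bSig^{(u)}\right]}{\E[u(\bX)]},
\end{equation}
which is bounded for every $u\in\cU$.

\subsection{The structure required by MUSIC}
\begin{Definition}
The MT-covariance has the \emph{MUSIC structure} if $\E[u(\bX)]>0$ and
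\begin{equation}
\label{Struct}
\bSig^{(u)}=\bA\bGam\bA^{H}+\sigma^{2}\bI
\end{equation}
with $\bGam\succ\bzero$ and $\sigma^{2}>0$.
\end{Definition}
Equivalently, the smallest eigenvalue of $\bSig^{(u)}$ is positive and its eigenspace is exactly the noise subspace, i.e., the null-space of $\bA^{H}$. Since $q<p$, a representation (\ref{Struct}) determines $\bGam$ and $\sigma^{2}$ uniquely. MT-MUSIC collects in a matrix $\hat{\bV}$ orthonormal eigenvectors for the $p-q$ smallest eigenvalues of $\hat{\bSig}^{(u)}$, and locates the peaks of the pseudo-spectrum $\|\hat{\bV}^{H}\ba(\theta)\|^{-2}$.

\section{MT-functions for arbitrary spherical noise}
\label{SecMain}
In this section, we first characterize the MT-functions that always produce the MUSIC structure. We then compute the MT-covariance of the extreme one, and show that its rejection of outliers cannot be improved.

\subsection{Characterization of the MT-functions}
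The following theorem is our main result.
\begin{Theorem}
\label{ThMain}
Fix $1\leq q<p$, let $u\in\cU$, and consider the condition
\begin{equation}
\label{Concave}
u(\bx)=\phi\left(\|\bx\|^{2}\right)^{-p}\quad\textrm{for a concave function }\phi:[0,\infty)\to(0,\infty).
\end{equation}
\begin{enumerate}
\item If (\ref{Concave}) holds, then $\bSig^{(u)}$ has the MUSIC structure for every $\bA$ of full column rank, every source and every spherical noise.
\item Suppose that $u$ is radial and that, for one fixed $\bA$, the MUSIC structure holds for every source and spherical noise with $\E[u(\bX)]>0$. Then (\ref{Concave}) holds.
\item Suppose that $u$ is strictly positive and that the MUSIC structure holds for every $\bA\in\Csp^{p\times q}$ of full column rank, every source and every spherical noise. Then $u$ is radial, and (\ref{Concave}) holds.
\end{enumerate}
[Proof: Appendix \ref{AppMain}]
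\end{Theorem}
For instance, the function $(\tau^{2}+\|\bx\|^{2})^{-k}$, $k\geq1$, satisfies (\ref{Concave}) exactly when $k\leq p$. The weight of the sign covariance is the limiting case $k=1$, $\tau\to0$. Each $k\in(1,p]$ gives an influence function that vanishes at infinity.

\begin{Remark}
The proof of part 1 uses only that $\bU$ is independent of $(\bS,\rho)$, and that no combination $\bc^{H}\bS$ with $\bc\neq\bzero$ lies almost surely on a closed half-line issuing from the origin. Hence the noise amplitude may depend on the signals, and the signals need not have any moments.
\end{Remark}

\subsection{The Poisson MT-function}
An affine $\phi$ gives the \emph{Poisson MT-function}
\begin{equation}
\label{Poisson}
\uP(\bx;\tau)\triangleq\left(\tau^{2}+\|\bx\|^{2}\right)^{-p},\qquad\tau>0.
\end{equation}
Its restriction to any sphere in $\Csp^{p}$ is proportional to a Poisson kernel of the enclosed ball. A concave function lies below its tangents, so $\uP$ is the smallest function of the form (\ref{Concave}) with $\phi(0)=\tau^{2}$ and $\phi'(0)=1$.

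\begin{Proposition}[The Poisson MT-covariance]
\label{PropPoisson}
Under (\ref{Model}), define the random variables
\[
M\triangleq\tau^{2}+\rho^{2}+\|\bA\bS\|^{2},\qquad
\Delta\triangleq\sqrt{M^{2}-4\rho^{2}\|\bA\bS\|^{2}},\qquad
\kappa\triangleq\frac{M+\Delta}{2},
\]
and put $\alpha\triangleq1-\rho^{2}/\kappa$ and $g\triangleq\kappa^{1-p}/\Delta$. For every $\tau>0$,
\begin{equation}
\label{PoissonCov}
\bSig^{(\uP)}(\tau)=\bA\,{\rm cov}\left[\alpha\bS;Q^{(g)}\right]\bA^{H}+\frac{\E[\rho^{2}\kappa^{-p}]}{p\,\E[g]}\,\bI,
\end{equation}
where $Q^{(g)}$ has density $g/\E[g]$ relative to the distribution of $(\bS,\rho)$. The matrix ${\rm cov}[\alpha\bS;Q^{(g)}]$ is non-singular. [Proof: Appendix \ref{AppPoisson}]
\end{Proposition}

\subsection{Symmetric sources and the limit of outlier rejection}
The necessity in Theorem \ref{ThMain} is proved with skewed sources. One might hope that symmetric sources allow MT-functions with much faster decay, or with compact support. The next theorem rules this out.

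\begin{Theorem}
\label{ThSym}
Fix $\bA$, let $u(\bx)=w(\|\bx\|^{2})$ belong to $\cU$, and put $\psi(v)\triangleq v^{p+1}w(v)$. For every symmetric source and spherical noise with $\E[u(\bX)]>0$, the representation (\ref{Struct}) holds with a Hermitian $\bGam$. Moreover:
\begin{enumerate}
\item If $\psi$ is convex, then $\bGam\succeq\bzero$ in all these cases.
\item If $\psi$ is not convex, then $\bGam\prec\bzero$ for some finitely valued symmetric source and some constant $\rho$.
\item The MUSIC structure holds for every symmetric source and every spherical noise if and only if $\psi$ is strictly convex.
\end{enumerate}
[Proof: Appendix \ref{AppSym}]
\end{Theorem}

\begin{Corollary}[Optimal outlier rejection]
\label{CorRate}
Fix $\bA$. Suppose that a radial $u\in\cU$ gives the MUSIC structure for every symmetric source and spherical noise with $\E[u(\bX)]>0$. Then, at every distribution with $\E[u(\bX)]>0$,
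\begin{equation}
\label{Rate}
\liminf_{\|\by\|\to\infty}\|\by\|^{2p-2}\left\|{\rm IF}_{u}(\by)\right\|_{\rm Fro}>0.
\end{equation}
The Poisson MT-function attains this order: $\|{\rm IF}_{\uP}(\by)\|_{\rm Fro}=O(\|\by\|^{2-2p})$. [Proof: Appendix \ref{AppRate}]
\end{Corollary}
The attainable decay is fast for arrays of ordinary size. With $p=16$, as in the first simulation of \cite{TH}, it is of order $\|\by\|^{-30}$.

\section{The Gaussian MT-function}
\label{SecGauss}
In this section, we determine the noises that can be handled by the Gaussian MT-function
\[
\uG(\bx;\tau)\triangleq(\pi\tau^{2})^{-p}\exp\left(-\|\bx\|^{2}/\tau^{2}\right).
\]
By Corollary \ref{CorRate}, some spherical noises must be excluded at each scale. Define $F_{\tau}$ by
\begin{equation}
\label{Fdef}
F_{\tau}\left(\|\by\|^{2}\right)\triangleq\E[\uG(\by+\bW;\tau)].
\end{equation}
This is the density generator of $\bW+\tau\bzeta$, where $\bzeta$ is an independent standard proper complex Gaussian vector.

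\begin{Theorem}
\label{ThGauss}
Fix $\bA$ and a spherical noise $\bW$.
\begin{enumerate}
\item For a given $\tau>0$, the matrix $\bSig^{(\uG)}(\tau)$ has the MUSIC structure for every source if and only if $\log F_{\tau}$ is convex.
\item It has the MUSIC structure for every source and every $\tau>0$ if and only if $\bW$ has a density generator that is positive and log-convex on $(0,\infty)$.
\end{enumerate}
[Proof: Appendix \ref{AppGauss}]
\end{Theorem}
A compound Gaussian noise with texture $\nu$ has the generator $\E[(\pi\nu^{2})^{-p}e^{-v/\nu^{2}}]$, which is log-convex by H\"older's inequality. Thus Theorem \ref{ThGauss} contains the case that is proved in \cite{TH}.

\section{Estimation of the noise subspace and the number of signals}
\label{SecEst}
In this section, we pass from the MT-covariance to its estimate. Let $\hat{\lambda}_{1}\geq\cdots\geq\hat{\lambda}_{p}$ be the eigenvalues of $\hat{\bSig}^{(\uP)}(\hat{\tau}_{N})$, where the scale $\hat{\tau}_{N}$ may be computed from the same snapshots. Following \cite{Wax} and \cite{TH}, let $\hat{q}$ minimize the minimum description length criterion
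\begin{equation}
\label{MDL}
N(p-k)\log\frac{\frac{1}{p-k}\sum_{j>k}\hat{\lambda}_{j}}{\left(\prod_{j>k}\hat{\lambda}_{j}\right)^{1/(p-k)}}+\frac{1}{2}k(2p-k)\log N
\end{equation}
over $k\in\{0,\ldots,p-1\}$. Because the MUSIC structure holds at all scales, $\hat{\tau}_{N}$ is not even required to converge.

\begin{Theorem}
\label{ThEst}
Let $\bX(1),\bX(2),\ldots$ be i.i.d. samples from (\ref{Model}), with any source and any spherical noise. Assume that $0<\liminf\hat{\tau}_{N}\leq\limsup\hat{\tau}_{N}<\infty$ almost surely. Then, almost surely, $\hat{q}=q$ for all large $N$, and
\[
\left\|\hat{\bV}\hat{\bV}^{H}-\bm{\Pi}\right\|_{\rm Fro}=O\left(\sqrt{N^{-1}\log\log N}\right),
\]
where $\hat{\bV}$ is computed from $\hat{\bSig}^{(\uP)}(\hat{\tau}_{N})$ and $\bm{\Pi}$ is the orthogonal projector onto the noise subspace. [Proof: Appendix \ref{AppEst}]
\end{Theorem}
Since $\bX\neq\bzero$ almost surely, any fixed positive multiple of the sample median of $\|\bX(n)\|$ is an admissible scale.

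\begin{Remark}
For coherent signals, $\bA\bS=\bd s$ with a fixed vector $\bd\neq\bzero$ and a scalar source $s$. Theorem \ref{ThMain} with $q=1$ gives $\bSig^{(\uP)}=c\,\bd\bd^{H}+\sigma^{2}\bI$ with $c>0$. This is the form to which forward/backward spatial smoothing is applied in \cite{Pillai} and \cite[Section V]{TH}.
\end{Remark}

\section{Analytical examples}
\label{SecEx}
\subsection{Reversal of the Gaussian MT-spectrum}
Fix $\bA$ and $\tau$, and let $\rho^{2}\equiv(p+1)\tau^{2}$. Take $\bS=\epsilon\bS_{0}$, where $\bS_{0}$ is a bounded symmetric source with covariance $\bC_{0}$, such as a vector of independent BPSK or 4-QAM symbols. Equations (\ref{GammaSym}) and (\ref{JLimit}) of Appendix \ref{AppSym}, with $w(v)\propto e^{-v/\tau^{2}}$, give
\[
\bGam=\epsilon^{2}\left(1-\frac{2(p+1)}{p}+\frac{p+1}{p}\right)\bC_{0}+o(\epsilon^{2})=-\frac{\epsilon^{2}}{p}\,\bC_{0}+o(\epsilon^{2}).
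\]
For small $\epsilon$, the $q$ smallest eigenvalues therefore belong to the signal subspace, contrary to \cite[Theorem 1]{TH}. For a uniform linear array with $p\geq2q$, the population pseudo-spectrum attains its global \emph{minimum} at every true DOA. The MT-covariance is continuous under weak convergence, so the reversal persists when $\rho$ has a smooth density concentrated near the chosen value.

In the same model, the Poisson MT-function with any scale $\tau'$ gives, by (\ref{PoissonCov}),
\[
\bGam=\epsilon^{2}\left(\frac{\tau'^{2}}{\tau'^{2}+\rho^{2}}\right)^{2}\bC_{0}+o(\epsilon^{2}).
\]

\subsection{Noises with a density}
The generator $f_{W}(v)\propto\max(e^{-2v},e^{-1-v})$ is log-convex. It is not differentiable at $v=1$, so it is not compound Gaussian. For this noise Theorem \ref{ThGauss} extends the guarantee for the Gaussian MT-function.

The generators $\exp(-v^{b})$, $b>1$, and $(1+v^{2})^{-(p+1)/2}$ are not log-convex. Both are unimodal, and the second has infinite variance. For each of them the Gaussian MT-function fails for some scale and source, whereas the Poisson MT-function gives the MUSIC structure for all scales and sources.

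\section{Conclusion}
\label{SecConc}
We characterized the MT-functions that identify the noise subspace under all spherical noises, and the spherical noises under which the Gaussian MT-function does so. The Poisson MT-function has the guarantee for all spherical noises, together with the fastest outlier rejection compatible with it, and it is as easy to compute as the Gaussian one. Our results concern identification and consistency. A finite-sample comparison of the two MT-functions, and the most efficient choice of $\phi$ in (\ref{Concave}) for a given noise, are left open.

\appendix
\subsection{Auxiliary lemmas}
\label{AppAux}
For a unit vector $\be\in\Csp^{p}$, put $\xi\triangleq{\rm Re}(\be^{H}\bU)$. This is one coordinate of a uniform point on the unit sphere of $\Rsp^{2p}$. Its density on $(-1,1)$ is proportional to $(1-\xi^{2})^{p-3/2}$, and $\E[\xi^{2}]=1/(2p)$, $\E[\xi^{4}]=3/(4p(p+1))$. For real $m$ and $z$ define
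\[
h_{m}(\xi)\triangleq(\xi-m)^{2}-\frac{1-\xi^{2}}{2p-1},\qquad D_{z}(\xi)\triangleq1-2z\xi+z^{2}.
\]
The argument $\xi$ is usually omitted inside expectations.

\begin{Lemma}[Moments on one sphere]
\label{LemSphere}
Let $u(\bx)=w(\|\bx\|^{2})$, $\by=\eta\be$ and $\bX=\by+r\bU$, where $\eta,r>0$. Put $f(\xi)\triangleq w(\eta^{2}+r^{2}+2\eta r\xi)$. For every real $m$,
\begin{equation}
\label{Second}
\E\left[(\bU-m\be)(\bU-m\be)^{H}u(\bX)\right]=\E[fh_{m}]\,\be\be^{H}+\frac{2\E[(1-\xi^{2})f]}{2p-1}\,\bI.
\end{equation}
If $g\triangleq\E[f]>0$, then $m_{*}\triangleq\E[\xi f]/g$ lies in $(-1,1)$ and minimizes $\E[fh_{m}]$ over $m$. The MT-mean of $\bX$ is then $\alpha\by$ and its MT-covariance is $\gamma\by\by^{H}+\beta\bI$, where
\begin{equation}
\label{abg}
\alpha=1+\frac{rm_{*}}{\eta},\qquad\gamma=\frac{r^{2}\E[fh_{m_{*}}]}{\eta^{2}g},\qquad\beta>0.
\end{equation}
\end{Lemma}
\begin{proof}
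We have $u(\bX)=f(\xi)$. Write $\bU=\xi\be+\sqrt{1-\xi^{2}}\,\bV$, where $\bV$ is independent of $\xi$ and uniform on the unit sphere of the real subspace $\{\bx:{\rm Re}(\be^{H}\bx)=0\}$. Complete $\be$ to a unitary basis $\be,\bb_{2},\ldots,\bb_{p}$. That subspace has the real orthonormal basis $i\be,\bb_{2},i\bb_{2},\ldots,\bb_{p},i\bb_{p}$. Hence $\E[\bV]=\bzero$ and $\E[\bV\bV^{H}]=(2\bI-\be\be^{H})/(2p-1)$. Conditioning on $\xi$ gives (\ref{Second}) and $\E[\bU u(\bX)]=\E[\xi f]\be$. Finally, $\E[fh_{m}]=\E[fh_{m_{*}}]+g(m-m_{*})^{2}$, and (\ref{abg}) follows from (\ref{Second}) with $m=m_{*}$.
\end{proof}

\begin{Lemma}[Poisson kernel identities]
\label{LemPoisson}
For $|z|<1$ and real $m$,
\begin{equation}
\label{PoissonId}
\E[D_{z}^{-p}]=\frac{1}{1-z^{2}},\qquad\E[(\xi-z)D_{z}^{-p}]=0,\qquad\E[D_{z}^{-p}h_{m}]=\frac{(z-m)^{2}}{1-z^{2}},
\end{equation}
and
\begin{equation}
\label{PoissonDer}
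\E\left[(1-z^{2}-D_{z})D_{z}^{-p-1}h_{m}\right]=\frac{2z(z-m)(1-zm)}{p(1-z^{2})^{2}}.
\end{equation}
In particular, $\E[\ell^{-p}h_{m}]\geq0$ for every affine function $\ell$ that is positive on $[-1,1]$.
\end{Lemma}
\begin{proof}
Since $D_{z}=\|\bU-z\be\|^{2}$, the Poisson integral formula in $\Rsp^{2p}$ \cite[Chapter 1]{Axler} reads $(1-z^{2})\E[D_{z}^{-p}H(\bU)]=H(z\be)$ for every harmonic polynomial $H$. Choose real orthonormal coordinates with $x_{1}={\rm Re}(\be^{H}\bx)$. The polynomials $1$, $x_{1}-z$ and $(x_{1}-m)^{2}-(2p-1)^{-1}\sum_{j=2}^{2p}x_{j}^{2}$ are harmonic, and they give (\ref{PoissonId}). To obtain (\ref{PoissonDer}), apply $(z/p)\partial_{z}$ to the third identity and use $z\partial_{z}D_{z}=D_{z}-(1-z^{2})$. For the last claim, the map $z\mapsto2z/(1+z^{2})$ takes $(-1,1)$ onto itself, so $\ell$ is a positive multiple of some $D_{z}$ with $|z|<1$.
\end{proof}

\begin{Lemma}[Local expansion]
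\label{LemTaylor}
Let $w$ be twice continuously differentiable near $t$, let $b\in\Rsp$, and let $t_{\delta}\to t$ as $\delta\to0$. Then
\[
\lim_{\delta\to0}\delta^{-2}\,\E[w(t_{\delta}+\delta\xi)h_{b\delta}]=b^{2}w(t)-\frac{b\,w'(t)}{p}+\frac{w''(t)}{4p(p+1)}.
\]
\end{Lemma}
\begin{proof}
The moments of $\xi$ give $\E[h_{m}]=m^{2}$, $\E[\xi h_{m}]=-m/p$ and $\E[\xi^{2}h_{m}]=\frac{1}{2p(p+1)}+\frac{m^{2}}{2p}$. Insert the second-order Taylor expansion of $w$ about $t_{\delta}$.
\end{proof}

\begin{Lemma}[Averaging over the source]
\label{LemAverage}
Let $u\in\cU$, and let $T$ denote either $\bS$ or $(\bS,\rho)$. Suppose that $g\triangleq\E[u(\bX)\,|\,T]>0$, and that the conditional distribution of $\bX$ given $T$ has MT-mean $\alpha\bA\bS$ and MT-covariance $\gamma\bA\bS\bS^{H}\bA^{H}+\beta\bI$. Here $\alpha>0$, $\gamma\geq0$ and $\beta>0$ are functions of $T$. Then $\bSig^{(u)}$ has the MUSIC structure, with
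\[
\bGam={\rm cov}\left[\alpha\bS;Q^{(g)}\right]+\E\left[\gamma\bS\bS^{H};Q^{(g)}\right],\qquad\sigma^{2}=\E\left[\beta;Q^{(g)}\right],
\]
where $Q^{(g)}$ has density $g/\E[g]$ relative to the distribution of $T$.
\end{Lemma}
\begin{proof}
Reweight the joint distribution of $(T,\bX)$ by $u(\bX)/\E[u(\bX)]$. Then $T$ has distribution $Q^{(g)}$, and the conditional distribution of $\bX$ is reweighted by $u/g$. The formulas are the law of total covariance. Every term is finite, because the terms are positive semidefinite, $\bSig^{(u)}$ is finite and $\bA$ has a left inverse.

Suppose that $\bc^{H}\bGam\bc=0$. Then $\alpha\bc^{H}\bS$ equals a constant $k$ almost surely under $Q^{(g)}$, and hence under the original distribution. If $k\neq0$, then $\bc^{H}\bS/k=1/\alpha>0$ almost surely, which contradicts $\E[\bS]=\bzero$. Thus $\bc^{H}\bS=0$ almost surely, and so $\bc=\bzero$.
\end{proof}

For a proper subspace $L\subset\Csp^{p}$, let $\mathcal{K}_{L}$ be the set of Hermitian matrices $\bM$ such that, for some $\sigma^{2}\geq0$, $\bM\succeq\sigma^{2}\bI$ and $\bM\bx=\sigma^{2}\bx$ for all $\bx\perp L$. This set is closed, and its elements leave $L$ invariant.

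\begin{Lemma}[Degenerate sources]
\label{LemClosure}
Fix $u\in\cU$, a matrix $\bA$ with range $L$, and a spherical noise $\bW$. Suppose that the MUSIC structure holds for every source with $\E[u(\bX)]>0$. Let $\bY$ be a finitely valued random vector in $L$, independent of $\bW$, with $\E[u(\bY+\bW)]>0$. Then the MT-covariance of $\bY+\bW$ belongs to $\mathcal{K}_{L}$. If the hypothesis holds for all spherical noises, then the conclusion also holds when $\rho$ is allowed to vanish.
\end{Lemma}
\begin{proof}
Write $\bY=\bA\bS_{0}$. Let $\bS_{\epsilon}$ have the distribution of $\bS_{0}$ with probability $1-\epsilon$, and be Gaussian with mean $-(1-\epsilon)\epsilon^{-1}\E[\bS_{0}]$ and identity covariance with probability $\epsilon$. Then $\bS_{\epsilon}$ is a source, and it converges to $\bS_{0}$ in distribution as $\epsilon\to0$. The functions $u(\bx)$, $\bx u(\bx)$ and $\bx\bx^{H}u(\bx)$ are bounded and continuous. Hence the MT-covariances of $\bA\bS_{\epsilon}+\bW$ are defined for small $\epsilon$ and converge to that of $\bY+\bW$. They lie in the closed set $\mathcal{K}_{L}$. For the last claim, also replace $\rho$ by $\rho+\epsilon$.
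\end{proof}

\subsection{Proof of Theorem \ref{ThMain}}
\label{AppMain}
\noindent\textbf{Part 1:}
We verify the hypotheses of Lemma \ref{LemAverage} for $T=(\bS,\rho)$. Condition on $\bA\bS=\by$ and $\rho=r$. If $\by=\bzero$, we may take $\alpha=1$, $\gamma=0$ and $\beta=r^{2}/p$. Otherwise Lemma \ref{LemSphere} applies, and we must show that $\gamma\geq0$ and $\alpha>0$.

The quadratic $h_{m_{*}}$ is positive at $\pm1$ and negative at $m_{*}$. It therefore has roots $-1<\xi_{1}<\xi_{2}<1$, and is negative exactly between them. The function $f^{-1/p}(\xi)=\phi(\eta^{2}+r^{2}+2\eta r\xi)$ is positive and concave on $[-1,1]$. Let $\ell$ be the affine function that agrees with it at $\xi_{1}$ and $\xi_{2}$. Then $\ell\leq f^{-1/p}$ on $[\xi_{1},\xi_{2}]$, and $\ell\geq f^{-1/p}$ on the rest of $[-1,1]$. In particular $\ell(\pm1)>0$, so $\ell$ is positive on $[-1,1]$. It follows that $(f-\ell^{-p})h_{m_{*}}\geq0$ on $[-1,1]$. By Lemma \ref{LemPoisson},
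\[
\E[fh_{m_{*}}]\geq\E[\ell^{-p}h_{m_{*}}]\geq0,
\]
which proves that $\gamma\geq0$.

Put $z\triangleq-\eta/r$. By (\ref{abg}), $\alpha>0$ means that $m_{*}>z$. This is clear if $z\leq-1$, so let $-1<z<0$. With $v=r^{2}D_{z}(\xi)$, we have $f=D_{z}^{-p}K$, where $K(\xi)\triangleq r^{-2p}(v/\phi(v))^{p}$. The ratio
\[
\frac{\phi(v)}{v}=\frac{\phi(0)}{v}+\frac{\phi(v)-\phi(0)}{v}
\]
is strictly decreasing in $v$, and $v$ is strictly increasing in $\xi$. Hence $K$ is strictly increasing. The second identity in (\ref{PoissonId}) now gives
\[
g\,(m_{*}-z)=\E[(\xi-z)f]=\E\left[(\xi-z)\left(K(\xi)-K(z)\right)D_{z}^{-p}\right]>0.
\]

\noindent\textbf{Part 2:}
Let $u(\bx)=w(\|\bx\|^{2})$. Given $0<\delta\leq t$, choose $\eta,r>0$ with $\eta^{2}+r^{2}=t$ and $2\eta r=\delta$. Apply Lemma \ref{LemClosure} with $\rho\equiv r$ and a constant vector $\bY\in L$ of norm $\eta$. If $g>0$, it shows that $\gamma\geq0$ in (\ref{abg}). Since $m_{*}$ is a minimizer,
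\begin{equation}
\label{Linear}
\E[w(t+\delta\xi)h_{m}]\geq0\qquad\textrm{for all }0<\delta\leq t,\ m\in\Rsp.
\end{equation}
If $g=0$, the expectation vanishes, so (\ref{Linear}) holds in all cases.

Condition (\ref{Linear}) is linear in $w$, is inherited by $w(\cdot+a)$ for $a\geq0$, and is satisfied by positive constants. It therefore holds for the smooth positive function
\[
w_{\epsilon}(v)\triangleq\epsilon+\int w(v+a)\chi_{\epsilon}(a)\,da,
\]
where $\chi_{\epsilon}$ is a smooth probability density supported in $(0,\epsilon)$. The quadratic in $b$ of Lemma \ref{LemTaylor}, formed with $w_{\epsilon}$, is thus non-negative for every $t>0$. Its discriminant gives $(p+1)(w_{\epsilon}')^{2}\leq p\,w_{\epsilon}w_{\epsilon}''$. For $\phi_{\epsilon}\triangleq w_{\epsilon}^{-1/p}$, this says that
\[
\phi_{\epsilon}''=p^{-2}w_{\epsilon}^{-2-1/p}\left((p+1)(w_{\epsilon}')^{2}-p\,w_{\epsilon}w_{\epsilon}''\right)\leq0.
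\]
Choose $v_{0}>0$ with $w(v_{0})>0$. Being positive and concave on $[0,\infty)$, the function $\phi_{\epsilon}$ satisfies $\phi_{\epsilon}(v)\leq\phi_{\epsilon}(v_{0})\max(1,v/v_{0})$. Since $w_{\epsilon}\to w$ pointwise, $w$ is positive everywhere. Thus $\phi=w^{-1/p}$ is a finite pointwise limit of concave functions, and (\ref{Concave}) holds.

\noindent\textbf{Part 3:}
For $r\geq0$, let $\bmu(\by,r)$ and $\bC(\by,r)$ be the MT-mean and MT-covariance of $\by+r\bU$. Let $L$ be a $q$-dimensional subspace that contains $\by$ and $\by'$, and suppose that $\by=\by'$ or $r=r'$. The equal mixture of the distributions of $\by+r\bU$ and $\by'+r'\bU$ is then of the form covered by Lemma \ref{LemClosure}. Its MT-covariance is
\[
\lambda\bC(\by,r)+(1-\lambda)\bC(\by',r')+\lambda(1-\lambda)\bd\bd^{H},\qquad\bd\triangleq\bmu(\by,r)-\bmu(\by',r'),
\]
for some $\lambda\in(0,1)$. By Lemma \ref{LemClosure}, this matrix, $\bC(\by,r)$ and $\bC(\by',r')$ all leave $L$ invariant. So does $\bd\bd^{H}$, which means that
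\begin{equation}
\label{Dichotomy}
\bd\in L\quad\textrm{or}\quad\bd\perp L.
\end{equation}

First compare $(\bzero,r)$ with $(\bzero,0)$. Then $\bd=\bmu(\bzero,r)$ satisfies (\ref{Dichotomy}) for every $q$-dimensional $L$. Since $1\leq q<p$, this forces $\bmu(\bzero,r)=\bzero$.

Next compare $(\by,r)$ with $(\bzero,r)$, where $\|\by\|>r>0$. Now $\bd=\bmu(\by,r)$ is within distance $r$ of $\by$, so it is not orthogonal to $\by$. By (\ref{Dichotomy}) it lies in every $q$-dimensional subspace that contains $\by$. These subspaces intersect in $\Csp\by$. Therefore
\begin{equation}
\label{Gradient}
\E[\bU u(\by+r\bU)]\in\Csp\by\qquad\textrm{whenever }\|\by\|>r>0.
\end{equation}

Let $u_{r}(\by)$ be the average of $u$ over the ball of radius $r$ about $\by$. This function is continuously differentiable on $\Rsp^{2p}$, with gradient $(2p/r)\E[\bU u(\by+r\bU)]$. For smooth $u$ this is the divergence theorem, and for continuous $u$ it follows by locally uniform approximation. Take $\by,\by'$ with $\by^{H}\by'=0$ and $\|\by\|=\|\by'\|>r$. The circle $\bx(\vartheta)=\by\cos\vartheta+\by'\sin\vartheta$ satisfies $\bx(\vartheta)^{H}\dot{\bx}(\vartheta)=0$. By (\ref{Gradient}), $u_{r}$ is constant on it. Letting $r\to0$ shows that $u$ is constant on every such circle.

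Finally, any $\bx$ with $\|\bx\|=\|\by\|>0$ can be written as $e^{i\omega}\by\cos\vartheta+\by'\sin\vartheta$ for some such $\by'$. The circle through $e^{i\omega}\by$ and $\by'$ gives $u(\bx)=u(\by')$, and the circle through $\by$ and $\by'$ gives $u(\by')=u(\by)$. Hence $u$ is radial, and part 2 applies.\qed

\subsection{Proof of Proposition \ref{PropPoisson}}
\label{AppPoisson}
Condition on $(\bS,\rho)$, and put $\eta=\|\bA\bS\|$ and $z=-\rho\eta/\kappa$. Since $\rho^{2}\eta^{2}/\kappa=(M-\Delta)/2$, we have
\[
M+2\rho\eta\xi=\kappa D_{z}(\xi),\qquad1-z^{2}=\Delta/\kappa>0.
\]
If $\eta>0$, then $f=\kappa^{-p}D_{z}^{-p}$ in Lemma \ref{LemSphere}. By (\ref{PoissonId}), $g=\kappa^{1-p}/\Delta$, $m_{*}=z$ and $\E[fh_{m_{*}}]=0$. Hence $\alpha=1-\rho^{2}/\kappa$ and $\gamma=0$. The conditional MT-covariance $\beta\bI$ has trace $\rho^{2}(1-z^{2})$, so $g\beta=\rho^{2}\kappa^{-p}/p$. These values also give the correct conditional moments when $\eta=0$. We have $\alpha>0$ by Appendix \ref{AppMain} when $\eta>0$, and $\alpha=\tau^{2}/(\tau^{2}+\rho^{2})$ when $\eta=0$. Lemma \ref{LemAverage} completes the proof.\qed

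\subsection{Proof of Theorem \ref{ThSym}}
\label{AppSym}
For $\eta,r>0$ put $m=-\eta/r$ and $v=v(\xi)=r^{2}D_{m}(\xi)$, and define
\[
J(\eta,r)\triangleq m^{-2}\E[w(v)h_{m}]=m^{-2}\E[\psi(v)v^{-p-1}h_{m}].
\]
With $\by=\eta\be$ we have $\by+r\bU=r(\bU-m\be)$. By (\ref{Second}), the $u$-weighted second moment of this vector is $J\by\by^{H}$ plus a non-negative multiple of $\bI$. The multiple is positive if $\E[w(v)]>0$. Both terms are bounded uniformly in $(\eta,r)$, because $u\in\cU$. For $\by=\bzero$ the weighted second moment is $r^{2}w(r^{2})\bI/p$. A symmetric source has $\bmu^{(u)}=\bzero$. Hence (\ref{Struct}) holds with $\sigma^{2}>0$ and
\begin{equation}
\label{GammaSym}
\bGam=\frac{\E\left[J(\|\bA\bS\|,\rho)\,\bS\bS^{H}\right]}{\E[u(\bX)]},
\end{equation}
where the integrand is zero when $\bS=\bzero$.

For given $\eta,r>0$, the \emph{test model} has $\rho\equiv r$ and $\bS$ uniform on the $2q$ points $\pm\eta\be_{k}/\|\bA\be_{k}\|$, where $\be_{1},\ldots,\be_{q}$ is the standard basis of $\Csp^{q}$. In this model $\|\bA\bS\|=\eta$. If $\E[u(\bX)]>0$, then $\bGam$ is $J(\eta,r)$ times a positive definite matrix.

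\noindent\textbf{Part 1:}
We show that $J\geq0$ if $\psi$ is convex, and that $J>0$ if $\psi$ is strictly convex. Note that $\psi\geq0$ and $\psi(0)=0$, so a strictly convex $\psi$ is positive on $(0,\infty)$. Both claims are therefore clear if $h_{m}\geq0$ on $[-1,1]$.

Otherwise, since $h_{m}(\pm1)=(1\mp m)^{2}$ and $m<0$, the quadratic $h_{m}$ has roots $-1\leq\xi_{1}<\xi_{2}<1$. Let $\ell$ be the affine function that agrees with $\psi$ at $v(\xi_{1})$ and $v(\xi_{2})$. Convexity gives $(\psi(v)-\ell(v))h_{m}\geq0$ on $[-1,1]$, with strict inequality off the roots if $\psi$ is strictly convex. It remains to prove that
\begin{equation}
\label{Affine}
\E[\ell(v)v^{-p-1}h_{m}]\geq0.
\end{equation}

Let $m\neq-1$, and let $z$ be the one of $m$ and $1/m$ that lies in $(-1,0)$. Then $v=R^{2}D_{z}$ with $R=\max(\eta,r)$. Put $v_{*}\triangleq v(z)=R^{2}(1-z^{2})$. The right side of (\ref{PoissonDer}) vanishes, so $\E[(v-v_{*})v^{-p-1}h_{m}]=0$. Together with (\ref{PoissonId}), this gives, for every affine $\ell$,
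\begin{equation}
\label{AffineValue}
\E[\ell(v)v^{-p-1}h_{m}]=\frac{\ell(v_{*})}{v_{*}}\,\E[v^{-p}h_{m}]=\frac{\ell(v_{*})}{v_{*}}\cdot\frac{(z-m)^{2}}{R^{2p}(1-z^{2})}.
\end{equation}
If $m>-1$, then $z=m$ and this is zero. If $m<-1$, use the identity
\[
h_{m}(\xi)=(1-m\xi)^{2}+\left(m^{2}-1-\frac{1}{2p-1}\right)(1-\xi^{2}).
\]
Since $h_{m}$ is negative somewhere in $[-1,1]$, the coefficient of $1-\xi^{2}$ is negative. Hence $h_{m}(1/m)<0$, so $z\in(\xi_{1},\xi_{2})$ and $\ell(v_{*})\geq\psi(v_{*})\geq0$. This proves (\ref{Affine}).

Let $m=-1$. Then $\xi_{1}=-1$ and $v=2r^{2}(1+\xi)$, so $\ell(v)$ is a multiple of $v$. The left side of (\ref{Affine}) is a multiple of the absolutely convergent integral
\[
\int_{-1}^{1}\frac{h_{-1}(\xi)}{(1+\xi)^{p}}(1-\xi^{2})^{p-3/2}d\xi=-\frac{2}{2p-1}\Big[(1+\xi)^{1/2}(1-\xi)^{p-1/2}\Big]_{-1}^{1}=0.
\]
Part 1 now follows from (\ref{GammaSym}).

\noindent\textbf{Part 2:}
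Suppose first that $w$ is smooth near $t=r^{2}$. Lemma \ref{LemTaylor} with $\delta=2\eta r$, $t_{\delta}=r^{2}+\eta^{2}$ and $b=-1/(2t)$ gives
\begin{equation}
\label{JLimit}
\lim_{\eta\to0}J(\eta,r)=w(t)+\frac{2t\,w'(t)}{p}+\frac{t^{2}w''(t)}{p(p+1)}=\frac{t^{1-p}\psi''(t)}{p(p+1)}.
\end{equation}
Now let $w$ be continuous, and assume that $J\geq0$ everywhere. With $\chi_{\epsilon}$ as in Appendix \ref{AppMain}, the function $w_{\epsilon}(v)\triangleq\int w(\lambda v)\chi_{\epsilon}(\lambda-1)\,d\lambda$ is smooth on $(0,\infty)$. Its coefficient $J$ equals $\int J(\sqrt{\lambda}\eta,\sqrt{\lambda}r)\chi_{\epsilon}(\lambda-1)\,d\lambda\geq0$. By (\ref{JLimit}), $v^{p+1}w_{\epsilon}(v)$ is convex, and so is its pointwise limit $\psi$.

Thus, if $\psi$ is not convex, then $J(\eta,r)<0$ for some $\eta,r>0$. This forces $\E[w(v)]>0$, and the test model has $\bGam\prec\bzero$.

\noindent\textbf{Part 3:}
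If $\psi$ is strictly convex, then $u$ is positive off the origin, so $\E[u(\bX)]>0$. Also $J>0$, and (\ref{GammaSym}) gives $\bGam\succ\bzero$. If $\psi$ is not convex, part 2 applies. If $\psi$ is convex but not strictly convex, it is affine on an open interval. Choose $r^{2}$ in this interval, and $\eta<r$ so small that all values of $v$ lie in it. Then $J(\eta,r)=0$ by (\ref{AffineValue}). The test model has either $\E[u(\bX)]=0$ or $\bGam=\bzero$, so the MUSIC structure fails.\qed

\subsection{Proof of Corollary \ref{CorRate}}
\label{AppRate}
By part 2 of Theorem \ref{ThSym}, $\psi$ is convex. Since $\psi(0)=0$, the ratio $\psi(v)/v=v^{p}w(v)$ is non-decreasing. It is positive at some point, so $\|\by\|^{2p}u(\by)$ is bounded away from zero for large $\|\by\|$. By (\ref{IF}),
\[
\|{\rm IF}_{u}(\by)\|_{\rm Fro}=(1+o(1))\,\frac{\|\by\|^{2}u(\by)}{\E[u(\bX)]}\qquad\textrm{as }\|\by\|\to\infty.
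\]
This gives (\ref{Rate}) and the bound for $\uP$.\qed

\subsection{Proof of Theorem \ref{ThGauss}}
\label{AppGauss}
\noindent\textbf{Part 1:}
Write $F=F_{\tau}$. We have
\[
F(s)=(\pi\tau^{2})^{-p}e^{-s/\tau^{2}}\,\E\left[e^{-\rho^{2}/\tau^{2}}\cosh\left(2\rho\sqrt{s}\,\xi/\tau^{2}\right)\right].
\]
The expectation is a power series in $s$ with non-negative coefficients, and it is finite for all $s\geq0$. Hence $F$ is positive and smooth on $[0,\infty)$. By (\ref{Fdef}) and dominated convergence, $F(s)\to0$ as $s\to\infty$.

Let $\bX=\by+\bW$. The derivatives of $\uG$ are bounded, so we may apply $\partial/\partial\bar{y}_{j}$ and $\partial^{2}/\partial\bar{y}_{j}\partial y_{k}$ to (\ref{Fdef}) under the expectation. This is the computation behind Tweedie's formula \cite{Efron}, and it gives
\[
\E[\bX\uG(\bX;\tau)]=-\tau^{2}F'\by,\qquad\E[\bX\bX^{H}\uG(\bX;\tau)]=\tau^{4}F''\by\by^{H}+(\tau^{2}F+\tau^{4}F')\bI,
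\]
with $F$ and its derivatives evaluated at $\|\by\|^{2}$. The MT-mean and MT-covariance of $\by+\bW$ are therefore $\alpha\by$ and $\gamma\by\by^{H}+\beta\bI$, with
\[
\alpha=-\tau^{2}(\log F)',\qquad\gamma=\tau^{4}(\log F)''.
\]
Here $\beta>0$, since $\beta$ is the MT-variance of the non-constant variable $\bc^{H}\bW$ for a unit vector $\bc\perp\by$.

If $\log F$ is convex, then its derivative is negative everywhere, because $\log F\to-\infty$. Thus $\alpha>0$ and $\gamma\geq0$, and Lemma \ref{LemAverage} applies with $T=\bS$. Conversely, suppose that the MUSIC structure holds for all sources. Lemma \ref{LemClosure} with $\bY\equiv\by$ gives $\gamma\geq0$ for every non-zero $\by$ in the range of $\bA$. Hence $\log F$ is convex.

\noindent\textbf{Part 2, sufficiency:}
Let $f_{W}$ be positive and log-convex. By part 1 we must show that $F_{\tau}$ is log-convex, and by rescaling $\bW$ we may take $\tau=1$. We have $F_{1}(\|\by\|^{2})=\E[f_{W}(\|\by+\bzeta\|^{2})]$. The distribution of $\|\by+\bzeta\|^{2}$ is a mixture of unit-scale gamma distributions with shapes $p+k$, where $k$ is Poisson with mean $\|\by\|^{2}$. Therefore
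\[
G(s)\triangleq e^{s}F_{1}(s)=\sum_{k\geq0}c_{k}\frac{s^{k}}{k!},\qquad c_{k}\triangleq\int_{0}^{\infty}\tilde{f}(v)\frac{v^{p+k-1}}{(p+k-1)!}\,dv,
\]
where $\tilde{f}(v)\triangleq e^{-v}f_{W}(v)$ is log-convex. The series converges for all $s$, since $F_{1}$ is finite. We claim that
\begin{equation}
\label{Sequence}
c_{k+2}-2mc_{k+1}+m^{2}c_{k}\geq0\qquad\textrm{for all }k\geq0,\ m\in\Rsp.
\end{equation}
This is the log-convex counterpart of a classical inequality for normalized moments \cite{KPB}; we include the argument. It is trivial for $m\leq0$. For $m>0$ and $n=p+k$, the left side equals
\[
\int_{0}^{\infty}\tilde{f}(v)P(v)\frac{v^{n-1}}{(n-1)!}\,dv,\qquad P(v)\triangleq\frac{v^{2}}{n(n+1)}-\frac{2mv}{n}+m^{2}.
\]
The quadratic $P$ has two distinct positive roots. Let $Ce^{-\lambda v}$ agree with $\tilde{f}$ at both. By log-convexity, $(\tilde{f}-Ce^{-\lambda v})P\geq0$ on $(0,\infty)$. In particular $\tilde{f}\geq Ce^{-\lambda v}$ for large $v$, so $c_{k}<\infty$ implies $\lambda>0$. The integral is thus at least
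\[
C\int_{0}^{\infty}e^{-\lambda v}P(v)\frac{v^{n-1}}{(n-1)!}\,dv=C\lambda^{-n}(\lambda^{-1}-m)^{2}\geq0,
\]
which proves (\ref{Sequence}). Multiplying (\ref{Sequence}) by $s^{k}/k!$ and summing gives $G''-2mG'+m^{2}G\geq0$ for all $m$. Hence $(G')^{2}\leq GG''$, so $G$ and $F_{1}$ are log-convex.

\noindent\textbf{Part 2, necessity:}
By part 1, every $F_{\tau}$ is log-convex and decreasing. The ball of squared radius $s$ has volume $(\pi s)^{p}/p!$, so $F_{\tau}(s)\leq p!/(\pi s)^{p}$. By Helly's selection theorem, there is a sequence $\tau_{j}\to0$ along which $F_{\tau_{j}}$ converges pointwise on $(0,\infty)$ to a finite function $f_{W}$. The limit satisfies
\begin{equation}
\label{LogConvex}
f_{W}(\lambda a+(1-\lambda)b)\leq f_{W}(a)^{\lambda}f_{W}(b)^{1-\lambda},\qquad a,b>0,\quad0<\lambda<1.
\end{equation}
The vectors $\bW+\tau_{j}\bzeta$ converge to $\bW$ in distribution. Their densities converge boundedly on compact subsets of $\Csp^{p}\setminus\{\bzero\}$. Since $\bW\neq\bzero$ almost surely, $f_{W}(\|\bx\|^{2})$ is a density of $\bW$. If $f_{W}$ vanished at one point, it would vanish everywhere by (\ref{LogConvex}). Hence it is positive and log-convex.\qed

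\subsection{Proof of Theorem \ref{ThEst}}
\label{AppEst}
Put $\delta_{N}\triangleq\sqrt{N^{-1}\log\log N}$. Almost surely, $\hat{\tau}_{N}$ eventually lies in one of the countably many intervals $\mathcal{T}=[1/j,j]$, $j\geq2$. It therefore suffices to prove both conclusions uniformly over $\tau$ in a fixed such interval.

Let $Z_{n}(\tau)$ be the real or imaginary part of an entry of $\uP(\bx;\tau)$, $\bx\uP(\bx;\tau)$ or $\bx\bx^{H}\uP(\bx;\tau)$, evaluated at $\bx=\bX(n)$. Both $Z_{n}$ and its derivative in $\tau$ are bounded on $\mathcal{T}$ by a deterministic constant. Put $B_{N}(\tau)\triangleq\sum_{n\leq N}(Z_{n}(\tau)-\E[Z_{n}(\tau)])$. Then
\[
\sup_{\tau\in\mathcal{T}}|B_{N}(\tau)|\leq R_{N}\triangleq|B_{N}(1)|+\int_{\mathcal{T}}|B_{N}'(\tau)|\,d\tau,
\]
and $R_{N}$ is a submartingale. Jensen's inequality and Hoeffding's lemma give $\E[e^{\lambda R_{N}}]\leq2e^{C\lambda^{2}N}$ for all $\lambda>0$, with $C$ depending only on $p$ and $\mathcal{T}$. By Doob's inequality, the probability that $\max_{n\leq N}R_{n}\geq x$ is at most $2e^{-x^{2}/(4CN)}$. Take $N=2^{k}$ and $x^{2}=8C2^{k}\log k$. The Borel--Cantelli lemma gives $R_{N}=O(N\delta_{N})$ almost surely. Since $\E[\uP(\bX;\tau)]$ is bounded away from zero on $\mathcal{T}$,
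\begin{equation}
\label{Uniform}
\sup_{\tau\in\mathcal{T}}\left\|\hat{\bSig}^{(\uP)}(\tau)-\bSig^{(\uP)}(\tau)\right\|_{\rm Fro}=O(\delta_{N})\quad\textrm{almost surely}.
\end{equation}

The eigenvalues $\lambda_{1}(\tau)\geq\cdots\geq\lambda_{p}(\tau)$ of $\bSig^{(\uP)}(\tau)$ are continuous in $\tau$. By Theorem \ref{ThMain}, $\lambda_{q}>\lambda_{q+1}=\cdots=\lambda_{p}>0$, and the projector for the smallest eigenvalue is $\bm{\Pi}$ at every $\tau$. Thus $\lambda_{p}$ and $\lambda_{q}-\lambda_{q+1}$ are bounded away from zero on $\mathcal{T}$. By the Davis--Kahan theorem \cite{DavisKahan}, the error in the projector is at most a constant times the norm in (\ref{Uniform}) divided by this gap. This proves the subspace bound.

For the order estimate we follow the argument of \cite{Zhao}. By Weyl's inequality, $\hat{\lambda}_{j}=\lambda_{j}+O(\delta_{N})$ uniformly on $\mathcal{T}$. For $k\geq q$, the eigenvalues in (\ref{MDL}) are within $O(\delta_{N})$ of the common value $\lambda_{p}$. The logarithm of the ratio of their arithmetic and geometric means is then $O(\delta_{N}^{2})$, so the first term of (\ref{MDL}) is $O(\log\log N)$. The penalty at any $k>q$ exceeds that at $q$ by at least $\frac{1}{2}\log N$, so such a $k$ is eventually excluded. For $k<q$, the population value of the logarithm is positive and continuous on $\mathcal{T}$. The first term is then eventually at least a positive constant times $N$, whereas the criterion at $q$ is $O(\log N)$. Hence $\hat{q}=q$ for all large $N$.\qed

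\begin{thebibliography}{99}
\bibitem{Schmidt} R. O. Schmidt, ``Multiple emitter location and signal parameter estimation,'' \emph{IEEE Trans. Antennas Propag.}, vol. 34, 1986.
\bibitem{Visuri} S. Visuri, H. Oja and V. Koivunen, ``Subspace-based direction-of-arrival estimation using nonparametric statistics,'' \emph{IEEE Trans. Signal Process.}, vol. 49, 2001.
\bibitem{Hampel} F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.
\bibitem{GSSCM} J. Raymaekers and P. J. Rousseeuw, ``A generalized spatial sign covariance matrix,'' \emph{J. Multivariate Anal.}, vol. 171, 2019. arXiv:1805.01417.
\bibitem{WPCA} S. Han, K. Kim and S. Jung, ``Subspace recovery in winsorized PCA: Insights into accuracy and robustness,'' arXiv:2502.16391, 2025.
\bibitem{Ollila} E. Ollila, D. E. Tyler, V. Koivunen and H. V. Poor, ``Complex elliptically symmetric distributions: Survey, new results and applications,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
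\bibitem{Couillet} R. Couillet, ``Robust spiked random matrices and a robust G-MUSIC estimator,'' \emph{J. Multivariate Anal.}, vol. 140, 2015. arXiv:1404.7685.
\bibitem{Terreaux} E. Terreaux, E. Jay, F. Pascal and J.-P. Ovarlez, ``A robust framework for model order selection in correlated large-dimensional CES noise,'' arXiv:2606.06426, 2026.
\bibitem{TH} K. Todros and A. O. Hero, ``Robust multiple signal classification via probability measure transformation,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015. arXiv:1508.01625.
\bibitem{QMLE} K. Todros and A. O. Hero, ``Measure-transformed quasi maximum likelihood estimation,'' arXiv:1511.00237, 2015.
\bibitem{Axler} S. Axler, P. Bourdon and W. Ramey, \emph{Harmonic Function Theory}, 2nd ed. Springer, 2001.
\bibitem{KatoJones} S. Kato and M. C. Jones, ``An extended family of circular distributions related to wrapped Cauchy distributions via Brownian motion,'' \emph{Bernoulli}, vol. 19, 2013. arXiv:1302.0098.
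\bibitem{Legramanti} S. Legramanti, ``Mean and dispersion of harmonic measure,'' arXiv:1809.10107, 2018.
\bibitem{KPB} S. Karlin, F. Proschan and R. E. Barlow, ``Moment inequalities of P\'olya frequency functions,'' \emph{Pacific J. Math.}, vol. 11, pp. 1023--1033, 1961.
\bibitem{KarlinStudden} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{Wax} M. Wax and T. Kailath, ``Detection of signals by information theoretic criteria,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 33, 1985.
\bibitem{Pillai} S. U. Pillai and B. H. Kwon, ``Forward/backward spatial smoothing techniques for coherent signal identification,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 37, 1989.
\bibitem{Efron} B. Efron, ``Tweedie's formula and selection bias,'' \emph{J. Amer. Statist. Assoc.}, vol. 106, 2011.
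\bibitem{DavisKahan} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol. 7, 1970.
\bibitem{Zhao} L. C. Zhao, P. R. Krishnaiah and Z. D. Bai, ``On detection of the number of signals in presence of white noise,'' \emph{J. Multivariate Anal.}, vol. 20, 1986.
\end{thebibliography}

\end{document}
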